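\documentclass[10pt, letterpaper, conference]{ieeeconf}

\usepackage{amsmath, amssymb, enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PSet}{\mathcal{P}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}[1]{\mathsf{E}\bigl[#1\bigr]}
\newcommand{\Prob}[1]{\mathsf{P}\bigl(#1\bigr)}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drv}{\,\mathrm{d}}
\newcommand{\iss}{{\sc iss}}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\Large \bf A Short Proof of an ISS Theorem for Randomly Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Liberzon proved an input-to-state stability (\iss{}) estimate for randomly switched systems under three hypotheses: the subsystems have linearly comparable \iss{}-Lyapunov functions with a common exponential decay rate, the number of switches obeys a Poisson-type bound, and the decay outweighs the switching. Their estimate is restricted to one excursion of the state at a time. We give a short proof, based on an integrating factor and Tonelli's theorem, that uses no stopping times or martingales. Under the same hypotheses it bounds the unrestricted expectation at every time, which their article left open. The method also yields their theorem on i.i.d.\ modes with uniform holding times and, under the same contraction condition, extends it from switching instants to all times.
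\end{abstract}

\section{Introduction}

Input-to-state stability (\iss{}), due to Sontag~\cite{sontag}, asks that the state of a system be bounded by a fading contribution from its initial value plus a gain applied to the size of the disturbance. Switching among \iss{} subsystems may destroy this property. It survives deterministic switching if the subsystems have comparable Lyapunov functions and the switching is slow on average~\cite{vu}.

Chatterjee and Liberzon~\cite{source} took up the same question for random switching. Their main result~\cite[Theorem~5]{source} assumes of the switching signal only a Poisson-type upper bound on the distribution of the number of switches. The proof cuts the trajectory at its successive entries into one ball and exits from a larger one, and controls each outer excursion by a supermartingale. It is sketched in~\cite{source}, with details deferred to the thesis~\cite{thesis}. The outcome is a separate bound for each piece of the trajectory, and combining these bounds is described as unsolved in~\cite[\S III-C]{source}. A second result~\cite[Theorem~8]{source} treats a class of semi-Markov signals, at the switching instants only.

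In this article we prove the main result without cutting the trajectory. We bound the Lyapunov function at time $t$ by an integral of the past input against a random weight, and then average the weight. Under the hypotheses of~\cite{source} this gives an estimate of the whole expectation, from which the bound on each piece follows at once. The same weight handles the semi-Markov class.

The ingredients are known. The pathwise bound is the classical linear impulsive differential inequality~\cite[\S1.4]{lbs}. Versions of it appear in deterministic \iss{} theory~\cite{vu, hlt, kundu} and, at switching instants, in the proof of~\cite[Theorem~8]{source}. Our bound on the mean of the weight is the computation made for systems without inputs in~\cite[Lemmas~3.4, 3.5]{ransw}, moved from $]0,t]$ to $]s,t]$. Both are proved below. What we add is the observation that these two facts suffice.

Among later works, \cite{stab} studies semi-Markov switching without disturbances, and~\cite{pal} obtains bounds that are uniform in time from a last-exit decomposition in discrete time. Tang, Wu, Shi and Qian~\cite{tang} study \iss{} under impulses whose times come from renewal, Poisson, Markov or semi-Markov models. Their results may overlap with our semi-Markov theorem, for which we claim no priority. For the main theorem, which assumes no such model, the only earlier proof known to us is that of~\cite{source, thesis}.\footnote{Our account of~\cite{thesis} rests on the sketch in~\cite{source}, and our account of~\cite{tang} on its abstract.}

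We describe the setting in \S\ref{s:prelims}, state and discuss the results in \S\ref{s:ana}, and prove them in \S\ref{s:proofs}. Two consequences are recorded in \S\ref{s:concl}.

\section{Preliminaries}
\label{s:prelims}

We write $\N=\{1,2,\ldots\}$, $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the essential supremum norm on $[0,\infty[$, and $\wedge$, $\vee$ for minimum and maximum. The class $\Kinf$ consists of the increasing homeomorphisms of $[0,\infty[$. A function $\beta(r,t)$ is of class $\KL$ if it is continuous and strictly increasing in $r$, vanishes at $r=0$, and decreases to $0$ as $t\to\infty$. Empty products equal $1$.

\subsection{Randomly switched systems with disturbance inputs}

Let $\PSet$ be a finite set. For $i\in\PSet$ let $f_i:\R^n\times\R^p\to\R^n$ be continuously differentiable with $f_i(0,0)=0$. A \emph{switching signal} is a $\PSet$-valued process $\sigma$ on a probability space $(\Omega,\mathfrak F,\mathsf P)$ whose paths are right-continuous with left limits. Its augmented natural filtration is $(\mathfrak F_t)_{t\ge0}$. We study
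\begin{equation}
\dot x=f_\sigma(x,d),\qquad x(0)=x_0\in\R^n,
\label{e:sys}
\end{equation}
where the \emph{input} $d:[0,\infty[\,\to\R^p$ is measurable and essentially bounded.

Since $\PSet$ is finite, each path of $\sigma$ has finitely many jumps on every bounded interval. Along each path, therefore, \eqref{e:sys} has a unique maximal Carath\'eodory solution, and this solution is global unless it becomes unbounded in finite time. We denote the switching instants by $\tau_1<\tau_2<\cdots$, put $\tau_0:=0$, and let $N_\sigma(t,s)$ count the switching instants in $]s,t]$.

\subsection{Input-to-state stability}

\begin{defn}
The system~\eqref{e:sys} is \emph{\iss{} in $L_1$} if its solutions are almost surely global and there are $\alpha,\gamma\in\Kinf$ and $\beta\in\KL$ with
\begin{equation}
\E{\alpha(\norm{x(t)})}\le\beta(\norm{x_0},t)+\gamma(\norm d_\infty)
\label{e:iss}
\end{equation}
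for all $x_0$, all inputs $d$, and all $t\ge0$. It is \emph{\iss{} in $L_1$ at switching instants} if the same holds for all $\nu\in\N$, with $x(\tau_\nu)$ on the left and $\beta(\norm{x_0},\nu)$ on the right.\hfill$\Diamond$
\end{defn}

Both estimates are taken from~\cite{source}, where~\eqref{e:iss} is put forward as the natural goal.

\section{Analysis Results}
\label{s:ana}

\subsection{Statistically slow switching}

\begin{defn}[{\cite[Definition~2]{source}}]
The signal $\sigma$ is of \emph{class G} if there are $\overline\lambda,\widetilde\lambda>0$ and an integer $k_0\ge0$ such that
\[
\Prob{N_\sigma(t'+h,t')=k\,\big|\,\mathfrak F_{t'}}\le\e^{-\widetilde\lambda h}\frac{(\overline\lambda h)^k}{k!}
\]
for all finite stopping times $t'$, all $h\ge0$, and all $k\ge k_0$.\hfill$\Diamond$
\end{defn}

The definition printed in~\cite{source} introduces $k_0$ but imposes the bound for all $k\ge0$, which is the case $k_0=0$ above. We need only the unconditional bound on deterministic intervals, obtained by taking $t'=s$ and averaging:
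\begin{equation}
\Prob{N_\sigma(s+h,s)=k}\le\e^{-\widetilde\lambda h}\frac{(\overline\lambda h)^k}{k!}
\label{e:count}
\end{equation}
for all $s,h\ge0$ and $k\ge k_0$.

\begin{assumption}[{\cite[Assumption~4]{source}}]
\label{a:V}
There are continuously differentiable $V_i:\R^n\to[0,\infty[$, real numbers $\lambda_i$ ($i\in\PSet$), functions $\alpha_1,\alpha_2,\chi\in\Kinf$, and $\mu\ge1$ such that, for all $i,j\in\PSet$, $x\in\R^n$ and $d\in\R^p$,
\begin{enumerate}[{\rm (Vd1)}]
\item $\alpha_1(\norm x)\le V_i(x)\le\alpha_2(\norm x)$;
\item $\dfrac{\partial V_i}{\partial x}(x)f_i(x,d)\le-\lambda_iV_i(x)+\chi(\norm d)$;
\item $V_i(x)\le\mu V_j(x)$.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{t:G}
Suppose that
\begin{enumerate}[{\rm (G1)}]
\item $\sigma$ is of class G, or merely satisfies~\eqref{e:count};
\item Assumption~\ref{a:V} holds with $\lambda_i=\lambda_\circ>0$ for all $i$;
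\item $\mu<(\widetilde\lambda+\lambda_\circ)/\overline\lambda$.
\end{enumerate}
Put $c:=1+\mu^{k_0}$ and $\lambda:=\lambda_\circ\wedge(\lambda_\circ+\widetilde\lambda-\mu\overline\lambda)>0$. Then:
\begin{enumerate}[{\rm (a)}]
\item The system~\eqref{e:sys} is \iss{} in $L_1$. For all $x_0$, $d$ and $t\ge0$,
\begin{multline}
\E{\alpha_1(\norm{x(t)})}\\
\le c\,\e^{-\lambda t}\alpha_2(\norm{x_0})+\frac c\lambda\,\chi(\norm d_\infty).
\label{e:main}
\end{multline}
\item There are $\alpha,\gamma\in\Kinf$, $\beta\in\KL$, and optional times $0=T_0\le T_1\le\cdots$ with $T_i\to\infty$ almost surely, such that
\begin{multline}
\E{\alpha(\norm{x(t)})\mathbf 1_{\{t\in[T_{i-1},T_i[\}\cap\{T_{i-1}<\infty\}}}\\
\le\beta(\norm{x_0},t)\vee\gamma(\norm d_\infty)
\label{e:star}
\end{multline}
for all $x_0$, $d$, $t\ge0$ and $i\in\N$. In fact, the same $\alpha,\beta,\gamma$ serve for every sequence of random times.
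\end{enumerate}
\end{theorem}

Part~(b) contains~\cite[Theorem~5]{source}. Its last sentence covers the particular entry and exit times used there.

\subsection{A class of semi-Markov switching signals}

Here the switching instants $\tau_i$ are the times at which the mode is drawn afresh. A draw may repeat the current mode, and $N_\sigma$ counts it all the same. Write $S_i:=\tau_i-\tau_{i-1}$.

\begin{defn}[{\cite[Definition~6]{source}}]
The signal $\sigma$ is of \emph{class UH} if
\begin{enumerate}[{\rm (UH1)}]
\item $(S_i)_{i\in\N}$ are i.i.d.\ and uniform on $]0,T]$, where $T>0$;
\item $(\sigma(\tau_i))_{i\in\N}$ are i.i.d.\ with law $(q_j)_{j\in\PSet}$;
\item these two sequences are independent.\hfill$\Diamond$
\end{enumerate}
\end{defn}

In~\cite{source} the initial mode is also drawn from $(q_j)$, but we shall not use this. The strong law of large numbers gives $\tau_i\to\infty$ almost surely.

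\begin{theorem}
\label{t:UH}
Suppose that
\begin{enumerate}[{\rm (U1)}]
\item $\sigma$ is of class UH;
\item Assumption~\ref{a:V} holds, with $\lambda_j$ of any sign;
\item $\displaystyle\eta:=\mu\sum_{j\in\PSet}q_j\frac{1-\e^{-\lambda_jT}}{\lambda_jT}<1$,
\end{enumerate}
where the fraction means $1$ if $\lambda_j=0$. Put $M:=\mu\exp(T\max_j|\lambda_j|)$. Then:
\begin{enumerate}[{\rm (a)}]
\item The system~\eqref{e:sys} is \iss{} in $L_1$, and~\eqref{e:main} holds with $c:=M^2\eta^{-2}/(1-\eta)$ and $\lambda:=T^{-1}\ln(1/\eta)$.
\item It is \iss{} in $L_1$ at switching instants. For all $x_0$, $d$ and $\nu\in\N$,
\begin{multline*}
\E{\alpha_1(\norm{x(\tau_\nu)})}\\
\le M\eta^{\nu-1}\alpha_2(\norm{x_0})+\frac{MT}{1-\eta}\,\chi(\norm d_\infty).
\end{multline*}
\end{enumerate}
\end{theorem}

Part~(b) is~\cite[Theorem~8]{source}.

\subsection{Discussion}

Parts~(a) of the two theorems are the estimates asked for in~\cite[\S III-C]{source}.

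The class G argument of~\cite{source} uses the gain-margin form of \iss{}, in which $V_i$ is known to decay only outside a ball. One must then follow the state in and out of that ball. The argument restarts at each exit, which is a random time, so it needs the conditional form of the slow switching hypothesis. The time elapsed between an exit and $t$ is random too, so it also needs a bound on the expected supremum of a supermartingale. At the end, infinitely many excursions remain to be summed.

Inequality (Vd2), by contrast, holds in the whole state space and is linear in $V_i$. The contributions of the input at different times $s$ therefore add up. Each is weighted by a function of $N_\sigma(t,s)$ with $s$ and $t$ both deterministic, and~\eqref{e:count} bounds the mean of that weight directly. None of the steps just listed is needed.

\section{Proofs}
\label{s:proofs}

\emph{Proof of Theorem~\ref{t:G}.}
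For $0\le s\le t$ define the weight
\[
K(t,s):=\mu^{N_\sigma(t,s)}\exp\Bigl(-\int_s^t\lambda_{\sigma(r)}\drv r\Bigr).
\]

\textsl{Step~1.} Fix a path of $\sigma$ and a time $t$ at which the solution exists. Let $w(s):=K(t,s)V_{\sigma(s)}(x(s))$ for $s\in[0,t]$. Between switching instants $w$ is absolutely continuous, and (Vd2) gives $\dot w(s)\le K(t,s)\chi(\norm d_\infty)$ almost everywhere. As $s$ passes a switching instant, $K(t,s)$ is divided by $\mu$, while by (Vd3) $V_{\sigma(s)}(x(s))$ is multiplied by at most $\mu$. Hence $w$ has no upward jumps. Integrating over $[0,t]$, and using $K(t,t)=1$ and (Vd1), we get
\begin{multline}
\alpha_1(\norm{x(t)})\le K(t,0)\,\alpha_2(\norm{x_0})\\
+\chi(\norm d_\infty)\int_0^tK(t,s)\drv s.
\label{e:path}
\end{multline}
The right-hand side is bounded on bounded time intervals, so the solution is global and~\eqref{e:path} holds for all $t\ge0$.

\textsl{Step~2.} Let $h:=t-s$. Splitting according to whether $N_\sigma(t,s)<k_0$ and using~\eqref{e:count},
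\begin{align*}
\E{\mu^{N_\sigma(t,s)}}&\le\mu^{k_0}+\e^{-\widetilde\lambda h}\sum_{k\ge0}\frac{(\mu\overline\lambda h)^k}{k!}\\
&=\mu^{k_0}+\e^{(\mu\overline\lambda-\widetilde\lambda)h}.
\end{align*}
By (G2), $K(t,s)=\mu^{N_\sigma(t,s)}\e^{-\lambda_\circ h}$. Therefore
\begin{equation}
\E{K(t,s)}\le c\,\e^{-\lambda(t-s)},\qquad 0\le s\le t.
\label{e:kernel}
\end{equation}

\textsl{Step~3.} The weight is nonnegative, and it is jointly measurable in $(s,\omega)$ because it is right-continuous in $s$. Tonelli's theorem thus lets us take expectations under the integral in~\eqref{e:path}. Inserting~\eqref{e:kernel} and $\int_0^t\e^{-\lambda(t-s)}\drv s\le1/\lambda$ gives~\eqref{e:main}, which is~(a).

For~(b), bound the indicator by $1$ and apply $a+b\le(2a)\vee(2b)$ to~\eqref{e:main}. This gives~\eqref{e:star} for any random times, with $\alpha:=\alpha_1$, $\beta(r,t):=2c\,\e^{-\lambda t}\alpha_2(r)$ and $\gamma:=2c\chi/\lambda$. The times $T_i:=i$ are optional, increasing and divergent.\hfill$\square$

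\medskip
\emph{Proof of Theorem~\ref{t:UH}.}
Step~1 used only Assumption~\ref{a:V} and the local finiteness of the switching instants. So, almost surely, the solution is global and~\eqref{e:path} holds for all $t$. We use three properties of the weight.
\begin{itemize}
\item $K(t,s)=K(t,r)K(r,s)$ for $s\le r\le t$.
\item $K(t,s)\le M$ whenever $\tau_{i-1}\le s\le t\le\tau_i$.
\item The variables $A_i:=K(\tau_i,\tau_{i-1})=\mu\e^{-\lambda_{\sigma(\tau_{i-1})}S_i}$, $i\ge2$, are i.i.d.\ by (UH1)--(UH3). Their mean is $\mu\sum_jq_jT^{-1}\int_0^T\e^{-\lambda_jr}\drv r=\eta\in\,]0,1[$.
\end{itemize}

(a) By Step~3 it is enough to prove~\eqref{e:kernel}. Fix $s\le t$. Let $m\ge1$ be the index with $\tau_{m-1}\le s<\tau_m$, and let $\ell\ge0$ be the number of indices $i>m$ with $\tau_i\le t$. The interval $[s,t]$ consists of the $\ell$ complete holding intervals following $\tau_m$ and at most two other pieces, each within a single holding interval. Hence $t-s\le(\ell+2)T$ and
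\[
K(t,s)\le M^2A_{m+1}\cdots A_{m+\ell}\le M^2\sum_kA_{m+1}\cdots A_{m+k},
\]
where $k$ runs over the nonnegative integers with $k\ge(t-s)/T-2$. The event $\{m=j\}$ is determined by $S_1,\ldots,S_j$, so it is independent of $(A_i)_{i>j}$. Summing over $j$ gives $\E{A_{m+1}\cdots A_{m+k}}=\eta^k$. Consequently
\[
\E{K(t,s)}\le\frac{M^2}{1-\eta}\,\eta^{(t-s)/T-2}=c\,\e^{-\lambda(t-s)}.
\]

(b) For $1\le i\le\nu$ and $s\in[\tau_{i-1},\tau_i]$ we have $K(\tau_\nu,s)\le MA_{i+1}\cdots A_\nu$. Since $S_i\le T$, inequality~\eqref{e:path} at $t=\tau_\nu$ yields
\begin{multline*}
\alpha_1(\norm{x(\tau_\nu)})\le MA_2\cdots A_\nu\,\alpha_2(\norm{x_0})\\
+MT\chi(\norm d_\infty)\sum_{i=1}^\nu A_{i+1}\cdots A_\nu.
\end{multline*}
Taking expectations and using $\sum_{i=1}^\nu\eta^{\nu-i}\le1/(1-\eta)$ completes the proof.\hfill$\square$

\section{Remarks on Random Inputs and Estimates in Probability}
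\label{s:concl}

Assume the hypotheses of Theorem~\ref{t:G} or of Theorem~\ref{t:UH}.

The input enters the proofs only through the pathwise inequality~\eqref{e:path}. We may therefore let $d$ be any jointly measurable process with $\norm d_\infty\le D$ almost surely, for a constant $D$. Then~\eqref{e:main} holds with $\chi(D)$ in place of $\chi(\norm d_\infty)$, even if $d$ depends on the future of $\sigma$.

Estimates in probability are suggested as a further direction in~\cite[\S VI]{source}. If $b(t)$ denotes the right-hand side of~\eqref{e:main}, Markov's inequality gives
\[
\Prob{\norm{x(t)}\le\alpha_1^{-1}(b(t)/\varepsilon)}\ge1-\varepsilon
\]
for each $t\ge0$ and $\varepsilon\in\,]0,1[$. Like~\eqref{e:main}, this concerns one time $t$ at a time. It does not bound the supremum of a trajectory.

\end{document}
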